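# Linear SCM Identification with Gaussian Noise and Arbitrarily Many Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear structural causal model (SCM) with $n$ observed variables, Gaussian noise, and confounders that have no Gaussian component. It is known to be identifiable up to at most $n!$ alternatives when the loading vectors of the confounders are linearly independent, which allows at most $n$ confounders. We give an exact criterion for any number of confounders. It applies to a class of distributions that includes the bounded, Poisson, gamma, lognormal, Laplace, logistic and Student laws. The SCM is finitely identifiable if and only if the cubes of the loading vectors satisfy no linear relation whose signs all point to exponential or heavier tails of the confounders. In that case the bound $n!$ persists and the confounder distribution is unique. Otherwise there is a continuum of equivalent SCMs, even when the causal order is known. For generic loadings, the largest identifiable number of Laplace confounders is exactly $n(n+1)(n+2)/6$. For random loadings, exponential confounders have twice this threshold, and bounded confounders have none.

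## 1 Introduction

An SCM predicts the effects of interventions, but its coefficients usually have to be inferred from passive observations. One must therefore ask how many SCMs produce the same observed distribution. Hidden common causes, or *confounders*, make this question difficult, and nothing forces them to be fewer than the measured variables.

We study linear SCMs with Gaussian noise and non-Gaussian confounders. Here the causal coefficients are read from the covariance of the Gaussian part of the observations, so that part has to be separated from the contribution of the confounders. The usual convention is to assume that no confounder has a Gaussian component. We determine when this convention achieves the separation.

### 1.1 Related literature on linear SCMs and mixtures

The closest result is Theorem 2 of Sanjaroon & Ramazi (2025). For $k\le n$ confounders with linearly independent loadings and no Gaussian component, they show that at most $n!$ SCMs share the observed distribution, and that all have the same confounder distribution. Forré (2026, Theorem 6.12) proves the corresponding statement for noisy independent component analysis (ICA), also under full column rank. Work that permits more confounders, such as Hoyer et al. (2008), Salehkaleybar et al. (2020) and Cai & Hara (2026), takes the noise to be non-Gaussian.

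For any number of non-Gaussian sources, the *directions* of the loadings are identifiable, and the log-characteristic functions of the sources are determined near zero up to polynomials (Rao, 1969; Kagan et al., 1973, Chapter 10). Wang & Seigal (2024) characterize identifiability of the directions when one source is Gaussian. Directions alone do not determine the noise covariance.

Székely & Rao (2000) and Eriksson & Koivunen (2004) remove the polynomial ambiguity in noiseless models with nonvanishing characteristic functions, using rank conditions on tensor powers of the loadings. The number $\binom{n+2}{3}$ already appears in the former paper, as the limit for determining sources of known means and variances. The special case of our Theorem 1 with linearly independent cubes and nonvanishing characteristic functions is essentially due to these authors. The case of sub-Gaussian confounders follows from the classical theory together with Marcinkiewicz (1939). Neither argument decides whether a given model with, say, exponential or Laplace confounders and dependent cubes is identifiable.

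Our analytic tools also have precedents. Two characteristic functions can have ratio $e^P$ with $\deg P>2$ (Goldberg, 1973). Kamynin (1979) showed that three is the critical order in the half-plane version of Marcinkiewicz's theorem, and our Lemma 3(a) is a statement of that type. Evdokimov & White (2012) relax the nonvanishing assumption in a related identification problem.

### 1.2 Contribution

*(1)* We give a necessary and sufficient condition for finite identifiability with any number of regular confounders (Theorem 2). Necessity is proved for the given confounder distributions, rather than for specially constructed ones. *(2)* We give a sufficient condition that needs no regularity (Theorem 1). It contains the identifiability statement of Sanjaroon & Ramazi (2025), and it goes beyond rank conditions by using each tail of each confounder separately. *(3)* We obtain sharp limits on the number of confounders and the exact probability of identifiability for random loadings (Corollaries 1–3). *(4)* We show that some assumption on the zeros of the characteristic functions is unavoidable once the loadings are dependent (Proposition 1).

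Section 2 sets up the model. Section 3 treats band-limited confounders, and Section 4 states the main results. Section 5 compares confounder distributions, and Section 6 gives a decision procedure and examples. Section 7 concludes. The proofs are in the Appendix.

## 2 System Model and Preliminaries

### 2.1 Notations

We write $\phi_Y$ for the characteristic function (CF) of $Y$, $i$ for the imaginary unit, and $x_+=\max(x,0)$. The lower triangular Cholesky factor of a positive definite matrix $S$ is $\operatorname{chol}(S)$. The space of cubic forms in $n$ variables has dimension
$$N=n(n+1)(n+2)/6 .$$

### 2.2 Problem formulation

Let $\mathfrak C$ be the SCM
$$X:=AX+BH+CZ, \tag{1}$$
with observed vector $X\in\mathbb R^n$, $n\ge2$, confounders $H_1,\dots,H_k$, and noise $Z\sim\mathcal N(0,I_n)$. The variables $H_1,\dots,H_k,Z$ are independent, and each $H_j$ has mean zero and variance one. The matrix $C$ is diagonal with positive diagonal entries. The matrix $A$ is strictly lower triangular in some ordering of the variables, called a *causal order*.

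Solving (1) gives $X=MH+QZ$, where $M=(I-A)^{-1}B$ and $Q=(I-A)^{-1}C$. The pair $(M,Q)$ determines $(A,B,C)$, since $C$ is the diagonal part of $Q$. The columns $m_1,\dots,m_k$ of $M$ are the *loadings*. With $\Sigma=QQ^\top$ and $\phi_j=\phi_{H_j}$,
$$\phi_X(t)=e^{-t^\top\Sigma t/2}\prod_{j=1}^k\phi_j(m_j^\top t). \tag{2}$$
If the permutation matrix $\Pi$ lists the variables in a causal order, then
$$Q=\Pi^\top\operatorname{chol}(\Pi\Sigma\Pi^\top)\,\Pi . \tag{3}$$
Conversely, (3) defines an SCM for every positive definite $\Sigma$ and every $\Pi$.

**Assumption 1** *No confounder has a Gaussian component. That is, $\phi_j(s)e^{as^2}$ is not a CF for any $a>0$.*

**Assumption 2** *The loadings are nonzero and no two are parallel.*

Without Assumption 2, an infinitely divisible confounder could be split into two in infinitely many ways. We do not distinguish SCMs that differ by relabeling confounders or by sign changes $(m_j,H_j)\mapsto(-m_j,-H_j)$.

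**Definition 1 (Finite identifiability)** *The equivalence class of $\mathfrak C$ consists of all SCMs, with any number of confounders, that satisfy Assumptions 1 and 2 and give $X$ the same distribution. The SCM is finitely identifiable if only finitely many pairs $(M',Q')$ occur in this class.*

All further hypotheses concern $\mathfrak C$ alone. They are not imposed on the other members of its class.

## 3 Linear SCM with Band-Limited Confounders

Under Assumptions 1 and 2 alone, linear independence of the loadings cannot be weakened.

**Proposition 1** *Let every confounder have the unit-variance density proportional to $(\sin(bx)/x)^4$, for the appropriate $b>0$. Then Assumption 1 holds. If the loadings satisfy Assumption 2 and are linearly dependent, then $\mathfrak C$ is not finitely identifiable.*

These CFs have compact support, so some factors in (2) hide part of another. The next assumption excludes this.

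**Assumption 3** *If $m_j$ lies in the span of the other loadings, then $\phi_j$ does not vanish on any open interval.*

Assumption 3 is vacuous when $M$ has full column rank. Its requirement on $\phi_j$ holds whenever $Ee^{yH_j}<\infty$ for some $y\ne0$, since $\phi_j$ is then the continuous boundary value of a nonzero analytic function. It also holds for Student laws, whose CFs are positive.

## 4 Linear SCM with Arbitrarily Many Confounders

**Definition 2 (Tails)** *The right tail of $H$ is* light *if $Ee^{yH}<\infty$ for all $y>0$, and* heavy *otherwise. It is* thin *if it is light and $\log Ee^{yH}=o(y^3)$ as $y\to\infty$. The left tail of $H$ is the right tail of $-H$.*

Thus exponential tails count as heavy, and bounded or sub-Gaussian tails are thin.

**Definition 3 (Cubic relation)** *A cubic relation is a nonzero $c\in\mathbb R^k$ such that*
$$\sum_{j=1}^k c_j\,(m_j^\top t)^3=0\qquad\text{for all }t\in\mathbb R^n. \tag{4}$$
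*It is* admissible *if $c_j>0$ only when the right tail of $H_j$ is heavy, and $c_j<0$ only when the left tail of $H_j$ is heavy. It is* weakly admissible *if this holds with "not thin" in place of "heavy".*

**Definition 4 (Regular confounder)** *A variable $H$ is* Gaussian-smooth *if it has a density that extends to an entire function $f$ with $|f(z)|\le\kappa e^{\kappa|z|^2}$ for some $\kappa$. It is* regular *if it is not Gaussian-smooth and, for some partition of $\mathbb R$ into intervals $I_l=I_0+lh$, $l\in\mathbb Z$, $h>0$, the probabilities $p_l=\mathbb P(H\in I_l)$ have finite ratio limits*
$$\rho_+=\lim_{l\to\infty}p_{l+1}/p_l,\qquad \rho_-=\lim_{l\to-\infty}p_{l-1}/p_l\qquad(0/0:=0).$$

Necessarily $\rho_\pm\le1$, and a tail of a regular variable is heavy exactly when its ratio limit is positive. After standardization, every nonconstant bounded law is regular. So are the Poisson, geometric, gamma, lognormal, Laplace and logistic laws, and the Pareto and Student laws of finite variance. All of these satisfy Assumptions 1 and 3.

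**Theorem 1** *Let $\mathfrak C$ satisfy Assumptions 1–3, with any $k\ge1$. Suppose that either*

*(a) there is no weakly admissible cubic relation, or*

*(b) no confounder is Gaussian-smooth and there is no admissible cubic relation.*

*Then:*

1. *The equivalence class of $\mathfrak C$ has at most $n!$ members, and exactly one for each specified causal order.*
2. *Its members have $k'=k$ and $M'=M$, and their matrices $Q'$ are exactly those given by (3) as $\Pi$ varies.*
3. *All members have the same confounder distribution.*

Linearly independent loadings have no cubic relation, so Theorem 1(a) covers the full-rank case with no added hypothesis. Our main result is that the condition in (b) is exact.

**Theorem 2** *Let $\mathfrak C$ satisfy Assumptions 1–3 and have regular confounders. Then $\mathfrak C$ is finitely identifiable if and only if it has no admissible cubic relation.*

*If there is no such relation, conclusions 1–3 of Theorem 1 hold. If there is one, then for every prescribed causal order the equivalence class contains a continuum of SCMs with that order, with pairwise different matrices $M'$ and with $\Sigma'\ne\Sigma$.*

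**Corollary 1** *Fix $Q$, and fix $M$ satisfying Assumption 2. The SCM is finitely identifiable for all confounders satisfying Assumptions 1 and 3 if and only if $M$ has no cubic relation. For almost every $M\in\mathbb R^{n\times k}$, this holds exactly when $k\le N$.*

**Corollary 2** *Let Assumptions 1 and 2 hold. Suppose that every confounder has a thin left tail, and that some $t$ satisfies $m_j^\top t>0$ for all $j$. Then conclusions 1–3 of Theorem 1 hold, whatever the number of confounders and whatever their right tails.*

For example, Corollary 2 applies when the confounders are bounded below and $M$ has nonnegative entries.

**Corollary 3** *Fix regular confounders whose CFs vanish on no open interval. Let $k_2$ of them have two heavy tails, $k_1$ have exactly one, and any number have none. Draw the loadings independently from a density symmetric about the origin. If $k_1=0$, the SCM is finitely identifiable with probability one when $k_2\le N$, and with probability zero otherwise. If $k_1\ge1$, the probability is*
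$$\mathbb P\big(\operatorname{Binomial}(k_1-1,\tfrac12)<N-k_2\big).$$

The transition is therefore at $k_2+k_1/2=N$, that is, when the confounders have $2N$ heavy tails in total.

## 5 Comparison of Identifiability Results for Different Confounder Distributions

**Remark 1 (Number of confounders)** Under Assumption 2, the results above give the following criteria when all confounders come from one row.

| Confounders | Finitely identifiable exactly when | Threshold for random symmetric loadings | $n=10$ |
|---|---|---|---|
| As in Proposition 1 | the loadings are independent | $n$ | 10 |
| Laplace, logistic, Student | there is no cubic relation | $N$ | 220 |
| Gamma, lognormal, Pareto | there is no nonnegative cubic relation | $2N$ (probability $1/2$) | 440 |
| Bounded, Poisson | always | none | none |

**Remark 2 (Source of the ambiguity)** Each alternative SCM constructed for Theorem 2 has a confounder that is Gaussian-smooth but has no Gaussian component. This is unavoidable. If neither of two equivalent SCMs in Lemma 1 has a Gaussian-smooth confounder, then Lemma 3(b) with $y=0$, applied in both directions, shows that $\operatorname{Re}P_j$ is bounded on $\mathbb R$ and hence zero. The two SCMs then share $M$ and $\Sigma$. Theorem 2 thus describes exactly when Assumption 1 suffices to separate regular confounders from the noise.

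## 6 Deciding Identifiability and Numerical Examples

The matrix $G$ with entries $G_{jl}=(m_j^\top m_l)^3$ is the Gram matrix of the tensors $m_j^{\otimes3}$. The cubic relations are the nonzero vectors in its kernel, so Theorem 2 gives the following procedure.

**Algorithm 1** (for an SCM as in Theorem 2)

1. Form the principal submatrix of $G$ indexed by the confounders with two heavy tails. If it is singular, report "not finitely identifiable".
2. Look for $c$ with $Gc=0$, with the signs allowed by admissibility, and with $\sum|c_j|=1$, the sum being over confounders with exactly one heavy tail. Those signs are fixed, so this is a linear program. If it is feasible, report "not finitely identifiable".
3. Otherwise return the SCMs given by (3).

**Example 1** Let $n=2$, $k=5$ and $m_j=(1,j)^\top$. Up to scale, the only cubic relation is $c=(1,-4,6,-4,1)$.

*(1) Exponential confounders.* If all five are centered exponentials, neither $c$ nor $-c$ is admissible. The class has at most two members.

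*(2) Two reflected confounders.* If the laws of $H_2$ and $H_4$ are reflected and $M$ is kept, then $c$ is admissible. The class is a continuum.

*(3) Laplace confounders.* The class is again a continuum, and even the sign of a causal effect can be lost. Take the order $X_1,X_2$, with $\Sigma_{11}=\Sigma_{22}=1$ and $0<\Sigma_{12}<0.01$. The effect $A_{21}=\Sigma_{12}/\Sigma_{11}$ is positive. The construction (9) applies with $v=0.005$, because $2v\operatorname{tr}(MM^\top)=0.6<\lambda_{\min}(\Sigma)$. It gives $\Sigma'_{12}\le\Sigma_{12}-2v<0$. So an equivalent SCM with the same order has a negative effect.

**Example 2** The bound $o(y^3)$ defining thin tails cannot be relaxed to $O(y^3)$ in Theorem 1(a). Let $\phi$ be the CF of the centered exponential law. For small $\gamma\ge0$, let $a(\gamma)$ be the least $a$ for which $\phi(s)e^{i\gamma s^3-as^2}$ is a CF, and let $S^\gamma$ have this CF. By Lemma 4, $3\gamma\le a(\gamma)\to0$ as $\gamma\downarrow0$.

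Take $m_j$ and $c$ from Example 1, and put $\gamma_j^\pm=\varepsilon(\pm c_j)_+$ for small $\varepsilon>0$. Form two SCMs with independent confounder terms $m_jS^{\gamma_j^\pm}$ and noise covariances $I-2\sum_ja(\gamma_j^\pm)m_jm_j^\top$. They are equivalent by (2) and (4), and their standardized loadings differ. Yet $\log Ee^{-yS^\gamma}=O(y^3)$, and there is no nonnegative cubic relation.

## 7 Conclusion

For regular confounders satisfying Assumption 3, finite identifiability of a linear SCM with Gaussian noise is decided by the cubic relations among the loadings and by which tails are heavy. The equivalence class either has at most $n!$ members or contains a continuum. For confounders that are Gaussian-smooth or whose tail ratios do not converge, we have proved only the sufficient conditions of Theorem 1. An exact criterion for those laws, and estimation from finite samples, are not addressed here.

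## A Appendix

The letter $\kappa$ denotes positive constants. We use two classical facts.

**(F1)** A CF that equals the exponential of a polynomial near zero belongs to a Gaussian or constant variable (Marcinkiewicz, 1939; Kagan et al., 1973, Lemma 1.4.2).

**(F2)** If the Fourier transform $\int e^{isx}\mu(dx)$ of a finite positive measure extends analytically to a neighborhood of $\{iy:0\le y<Y\}$, then $\int e^{-yx}\mu(dx)<\infty$ for $0\le y<Y$ (Lukacs, 1970, Theorem 7.1.1).

**Definition 5 (Multiplier)** *A polynomial $P$ with $P(0)=0$ is a multiplier of $H$ if $\phi_He^P$ is a CF.*

By conjugate symmetry of CFs, a multiplier has real even coefficients and imaginary odd coefficients. Hence $P(iy)$ is real and $\operatorname{Re}P(t+iy)$ is even in $t$. Replacing $H$ by $-H$ replaces $P(s)$ by $P(-s)$.

**Lemma 1** *Let $\mathfrak C$ satisfy Assumptions 1–3, and let $\mathfrak C'$ be in its class. Then $k'=k$ and, after relabeling and sign changes, $m'_j=\lambda_jm_j$ with $\lambda_j>0$. There are polynomials $P_j$ without constant or linear terms such that*
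$$\phi_{\lambda_jH'_j}=\phi_je^{P_j}\ \text{ on }\mathbb R,\qquad \sum_jP_j(m_j^\top t)=q(t):=\tfrac12t^\top(\Sigma'-\Sigma)t. \tag{5}$$

**Proof.** *Step 1 (near zero).* This is the argument of Kagan et al. (1973). Let $u_1,\dots,u_K$ represent the distinct lines spanned by loadings of either SCM, with $u_j=m_j$ for $j\le k$. Write $MH=\sum u_jU_j$ and $M'H'=\sum u_jS_j$, using the zero variable for a missing line. Near zero, the continuous functions $g_j=\log\phi_{S_j}-\log\phi_{U_j}$ satisfy $\sum_jg_j(u_j^\top t)=q(t)$, by (2).

Fix $j$. For each $l\ne j$, take a finite difference in a direction orthogonal to $u_l$ but not to $u_j$. Then take three more differences along $u_j$. This removes $q$ and every $g_l$ with $l\neq j$. So all differences of $g_j$ of order $K+2$ with small increments vanish near zero. Its mollifications are therefore polynomials of degree at most $K+1$ on a fixed neighborhood of zero, and so is their limit $g_j$. Call this polynomial $P_j$.

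If a line occurred in only one SCM, (F1) would make its confounder Gaussian or constant, which is excluded. Thus $K=k=k'$, and $S_j=\lambda_jH'_j$ after relabeling. The zero means remove the linear terms. The second identity in (5) is polynomial and holds near zero, so it holds everywhere.

*Step 2 (on the whole line).* Let $J$ be the set of $j$ for which $m_j$ lies in the span of the other loadings. If $j\notin J$, choose $v$ with $m_l^\top v=\delta_{lj}$ for all $l$. Putting $t=sv$ in (2) gives $\phi_{S_j}(s)=\phi_j(s)e^{q(sv)}=\phi_j(s)e^{P_j(s)}$ for all $s$.

For the other indices, let $V=\{t:m_l^\top t=0\text{ for all }l\notin J\}$. Every linear relation among the loadings has zero coefficients outside $J$. Hence the functionals $t\mapsto m_j^\top t$, $j\in J$, remain nonzero and pairwise nonproportional on $V$. For $t\in V$,
$$\prod_{j\in J}\phi_{S_j}(m_j^\top t)=\prod_{j\in J}(\phi_je^{P_j})(m_j^\top t).$$

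Let $b_j\in(0,\infty]$ be maximal such that $\phi_{S_j}=\phi_je^{P_j}$ on $(-b_j,b_j)$, and suppose that some $b_j$ is finite. The polyhedron $\{t\in V:|m_j^\top t|\le b_j,\ j\in J\}$ then has a facet. At a relative interior point $t_0$ of that facet, exactly one constraint is tight, say the $j$th. For $t\in V$ near $t_0$,
$$(\phi_{S_j}-\phi_je^{P_j})(m_j^\top t)\prod_{l\in J\setminus\{j\}}(\phi_le^{P_l})(m_l^\top t)=0 .$$
By Assumption 3, the product over $l$ is nonzero on a dense subset of $V$. So the first factor vanishes near $t_0$. By conjugate symmetry, the identity $\phi_{S_j}=\phi_je^{P_j}$ extends past both $b_j$ and $-b_j$. This contradicts maximality. $\square$

**Lemma 2** *Let $\phi=\phi_H$, let $Ee^{-yH}<\infty$ for $0\le y<Y$, and let $P$ be a multiplier of $H$. Then, for real $t$ and $0\le y<Y$,*
$$|\phi(t+iy)|\le\phi(iy)\exp\big(-[\operatorname{Re}P(t+iy)-P(iy)]_+\big). \tag{6}$$

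**Proof.** Let $S$ have CF $\phi e^P$. Put $F_+(z)=E[e^{izS};S\ge0]$ and $F_-(z)=E[e^{izS};S<0]$. These functions are analytic in the upper and lower half-planes respectively, and continuous up to $\mathbb R$. On $\mathbb R$ we have $F_-=\phi e^P-F_+$, and the right side continues analytically into $0<\operatorname{Im}z<Y$.

By Morera's theorem, $F_-$ extends analytically to $\operatorname{Im}z<Y$. By (F2), $Ee^{-yS}<\infty$ for $0\le y<Y$. So $Ee^{izS}$ is analytic in the strip, and it equals $\phi e^P$ there because their boundary values on $\mathbb R$ agree. The inequality $|Ee^{i(t+iy)W}|\le Ee^{-yW}$, for $W=H$ and $W=S$, now gives (6). $\square$

**Lemma 3** *Let $H$ have mean zero, and let $P$ be a multiplier of $H$.*

*(a) If the left tail of $H$ is thin, then $\deg P\le3$ and the coefficient of $s^3$ is $i\gamma$ with $\gamma\ge0$.*

*(b) If $H$ is not Gaussian-smooth, then $t\mapsto\operatorname{Re}P(t+iy)$ is bounded above for $y=0$, and for every $y$ covered by Lemma 2.*

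**Proof.** (a) Suppose that $d=\deg P\ge3$, and write the leading term as $b(-is)^d$ with real $b\ne0$. For each $Y>0$, the function $\log|\phi|$ is subharmonic and bounded above in the strip $0<\operatorname{Im}z<Y$, and it is nonpositive on $\mathbb R$. Harmonic measure at $iY/2$ has density $1/(2Y\cosh(\pi t/Y))$ on each boundary line. Jensen's inequality gives $\phi(iY/2)\ge1$. Therefore
$$0\le\log\phi(iY/2)\le\frac12\int_{\mathbb R}\frac{\log|\phi(Y(\tau+i))|}{\cosh\pi\tau}\,d\tau .$$
Insert (6) and use $\int d\tau/\cosh\pi\tau=1$ to obtain
$$\int_{\mathbb R}\frac{[\operatorname{Re}P(Y(\tau+i))-P(iY)]_+}{\cosh\pi\tau}\,d\tau\le\log\phi(iY)=o(Y^3).$$
Divide by $Y^d$ and let $Y\to\infty$. Fatou's lemma and continuity give
$$b\,\big(\operatorname{Re}(1-i\tau)^d-1\big)\le0\qquad\text{for all real }\tau .$$
Small $\tau\ne0$ forces $b>0$. If $d=4$, the inequality fails for large $\tau$. If $d\ge5$, it fails at $\tau=\tan(2\pi/d)$, where $(1-i\tau)^d=\cos^{-d}(2\pi/d)>1$. Hence $d=3$, and the leading coefficient is $ib$.

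(b) An even real polynomial that is unbounded above is at least $\eta t^2-\kappa$ for some $\eta>0$. If this applied to $\operatorname{Re}P(t+iy)$, then $|\phi(t+iy)|\le\kappa e^{-\eta t^2}$. This follows from (6), or from $|\phi e^P|\le1$ when $y=0$. Now $\phi(\cdot+iy)$ is the Fourier transform of $e^{-yx}\mathbb P(H\in dx)$. By Fourier inversion, this measure would have an entire density bounded by $\kappa e^{|z|^2/(4\eta)}$. Multiplying by $e^{yz}$ would show that $H$ is Gaussian-smooth. $\square$

**Proof of Theorem 1.** Take an equivalent SCM, and write $P_j(s)=\sum_d\alpha_{jd}s^d$ for the polynomials of Lemma 1. By (5),
$$\sum_j\alpha_{jd}(m_j^\top t)^d=0\qquad\text{for every }d\ge3. \tag{7}$$
We claim that $D=\max_j\deg P_j\le2$. Suppose that $D\ge3$.

*Case (a).* Apply Lemma 3(a) to $H_j$ when its left tail is thin, and to $-H_j$ when its right tail is thin. If $D=3$, then $c_j=\alpha_{j3}/i$ is a weakly admissible relation. If $D\ge4$, then $\alpha_{jD}=0$ whenever $H_j$ has a thin tail. Differentiate (7), with $d=D$, a total of $D-3$ times along a vector $v$ orthogonal to no loading. This gives the real cubic relation $c_j=i^{-D}\alpha_{jD}(m_j^\top v)^{D-3}$, which is again weakly admissible. Both outcomes contradict (a).

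*Case (b).* Suppose that an even degree of at least four occurs in some $P_j$, and let $d$ be the largest such degree. Lemma 3(b) with $y=0$ gives $\alpha_{jd}\le0$ for all $j$, with at least one strict inequality. This contradicts (7).

Hence the even part of each $P_j$ is $\alpha_{j2}s^2$, and $D$ is odd. Write $\alpha_{jD}=i\gamma_j$. The polynomial $t\mapsto\operatorname{Re}P_j(t+iy)$ has degree at most $D-1$. Its coefficient of $t^{D-1}$ is $-D\gamma_jy$, plus $\alpha_{j2}$ if $D=3$. If the left tail of $H_j$ is light, Lemma 3(b) makes this coefficient nonpositive for all $y>0$, so $\gamma_j\ge0$. By reflection, a light right tail gives $\gamma_j\le0$.

Apply the Laplacian $(D-3)/2$ times to (7) with $d=D$. This yields the cubic relation $c_j=\gamma_j\|m_j\|^{D-3}$, which has the same signs as the $\gamma_j$. It is admissible, contradicting (b).

In both cases, then, $P_j(s)=\alpha_{j2}s^2$. If $\alpha_{j2}>0$, then $H_j$ has a Gaussian component. If $\alpha_{j2}<0$, then $H'_j$ has one. So every $P_j$ is zero. By (5) and the unit variances, $\lambda_j=1$, the laws of $H_j$ and $H'_j$ agree, and $\Sigma'=\Sigma$. The remaining assertions follow from (3), as in Sanjaroon & Ramazi (2025). $\square$

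The converse rests on the next lemma. It says that a heavy right tail absorbs a further small cubic term at an arbitrarily small cost in variance.

**Lemma 4** *Let $H$ be regular with a heavy right tail, and put $L=-h^{-1}\log\rho_+\in[0,\infty)$. Write $\Phi_{\gamma,a}(s)=\phi_H(s)e^{i\gamma s^3-as^2}$. Suppose that $H$ has mean zero, $\gamma\ge0$, and $\Phi_{\gamma,a}$ is a CF. Then $a\ge3\gamma L$. Moreover, for each $v>a$, the function $\Phi_{\gamma',v}$ is a CF for all $\gamma'\ge\gamma$ sufficiently close to $\gamma$.*

**Proof.** We have $Ee^{yH}<\infty$ for $0\le y<L$. Lemma 3(b), applied to $-H$, gives $3\gamma y-a\le0$ for $y=0$ and for $0<y<L$. Hence $a\ge3\gamma L\ge0$.

*Step 1 (the kernel).* Fix $w\in(a,v)$. Choose $\beta>L$ and $\bar\gamma>\gamma$ with $3\bar\gamma\beta<w$. For $\gamma'\in[\gamma,\bar\gamma]$ and $b\in\{w,v\}$, define the real function
$$K_{\gamma',b}(x)=\frac1{2\pi}\int_{\mathbb R}e^{-isx+i\gamma's^3-bs^2}\,ds .$$
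On the line $s=t-iy$, the integrand has modulus $\exp(-yx-\gamma'y^3+by^2-(b-3\gamma'y)t^2)$. Shifting the contour gives, uniformly in $\gamma'$,
$$|K_{\gamma',b}(x)|\le\kappa_ye^{-yx}\qquad\text{for all }x\in\mathbb R\text{ and each real }y\le\beta. \tag{8}$$
Analytic continuation of the Fourier transform then gives $\int e^{yx}K_{\gamma,b}(x)\,dx=e^{by^2-\gamma y^3}>0$ for $y<\beta$. By dominated convergence, $K_{\gamma',b}\to K_{\gamma,b}$ uniformly as $\gamma'\to\gamma$.

We also have $K_{\gamma',b}>0$ on $(-\infty,0]$. For $\gamma'=0$ the kernel is a Gaussian density. For $\gamma'>0$, use the Airy integral $\operatorname{Ai}(\xi)=\frac1{2\pi}\int_{\operatorname{Im}z=\eta}e^{iz^3/3+i\xi z}dz$, valid for any $\eta>0$. The substitution $z=(3\gamma')^{1/3}(s+ib/(3\gamma'))$ gives
$$K_{\gamma',b}(x)=(3\gamma')^{-1/3}\exp\Big(\frac{2b^3}{27\gamma'^2}-\frac{bx}{3\gamma'}\Big)\operatorname{Ai}\Big(\frac{b^2/(3\gamma')-x}{(3\gamma')^{1/3}}\Big),$$
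and $\operatorname{Ai}$ is positive on $[0,\infty)$.

*Step 2 (reduction to the tails).* Let $\mu$ be the law of $H$. The continuous integrable function $f_{\gamma',b}=\mu*K_{\gamma',b}$ has Fourier transform $\Phi_{\gamma',b}$. Since $\Phi_{\gamma,a}$ is a CF and $b>a$, the function $f_{\gamma,b}$ is the convolution of a probability law with a Gaussian density. So it is strictly positive.

It suffices to show that $f_{\gamma',v}\ge0$ for $\gamma'$ close to $\gamma$. Otherwise there are $\gamma_r\downarrow\gamma$ and $x_r\in I_{l_r}$ with $f_{\gamma_r,v}(x_r)<0$. Uniform convergence to $f_{\gamma,v}>0$ forces $|x_r|\to\infty$. Passing to a subsequence, we may assume that $x_r\to+\infty$ or $x_r\to-\infty$.

*Step 3 (a light left tail).* Suppose that $x_r\to-\infty$ and $\rho_-=0$. For large $r$, the kernels $K_{\gamma_r,v}$ are uniformly bounded, positive on $(-\infty,0]$, and at least some $\eta>0$ on $[-2h,0]$. Hence
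$$f_{\gamma_r,v}(x_r)\ge\eta\,p_{l_r+1}-\kappa\sum_{l\le l_r}p_l .$$
Because $\rho_-=0$, the right side is nonnegative for large $r$. This is a contradiction.

*Step 4 (a heavy tail).* In the remaining cases, put $\theta=L$ if $x_r\to+\infty$, and $\theta=h^{-1}\log\rho_-\le0$ if $x_r\to-\infty$. Then $\theta<\beta$, we have $p_{l_r}>0$ for large $r$, and $p_{l_r+l}/p_{l_r}\to e^{-\theta lh}$ for each $l$.

Fix $\beta'\in(L,\beta)$. There is a $\Lambda>0$ such that, for all large $r$,
$$\frac{p_{l_r+l}}{p_{l_r}}\le\kappa e^{\beta'|l|h}\quad(l\le0),\qquad \frac{p_{l_r+l}}{p_{l_r}}\le\kappa e^{\Lambda lh}\quad(l\ge0).$$
To see this, multiply consecutive ratios while the indices stay in the tail beyond a fixed index $l_*$ with $p_{l_*}>0$. For the other indices, use $p_{l_r+l}\le1$ together with the bound already obtained for $p_{l_*}/p_{l_r}$.

Along a subsequence, the measures $\mu(x_r+\cdot)/p_{l_r}$ therefore converge vaguely to a positive measure $\nu$. By the ratio limits, $\tilde\nu(dx)=e^{\theta x}\nu(dx)$ gives every interval of length $5h$ a mass between two fixed positive constants.

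The displayed bounds and (8), with $y=\beta$ and $y=-\Lambda-1$, control the tails of the convolution integrals uniformly. Thus
$$(\nu*K_{\gamma,v})(0)=\lim_r\frac{f_{\gamma_r,v}(x_r)}{p_{l_r}}\le0,\qquad U(x):=(\nu*K_{\gamma,w})(x)=\lim_r\frac{f_{\gamma,w}(x_r+x)}{p_{l_r}}\ge0 .$$
The same bounds show that $U$ is continuous and that $\nu*|K_{\gamma,w}|$ grows at most exponentially. By Fubini's theorem, $\nu*K_{\gamma,v}$ is the convolution of $U$ with the Gaussian density of variance $2(v-w)$. Its value at zero is nonpositive, so $U\equiv0$.

Put $\tilde K(x)=e^{\theta x}K_{\gamma,w}(x)$. Then $\tilde\nu*\tilde K\equiv0$. By Step 1, $\tilde K$ decays exponentially in both directions and has positive integral. Integrating over $[-T,T]$ gives
$$0=\tilde\nu([-T,T])\int\tilde K+O(1).$$
Here the error is at most $\kappa\int(e^{-\delta|x-T|}+e^{-\delta|x+T|})\,\tilde\nu(dx)$ for some $\delta>0$, which is bounded in $T$. Since $\tilde\nu([-T,T])\to\infty$, this is a contradiction. $\square$

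**Proof of Theorem 2.** If there is no admissible relation, apply Theorem 1(b). Now let $c$ be an admissible relation. For $\varepsilon\ge0$, define
$$a_j(\varepsilon)=\inf\{a\in\mathbb R:\ \phi_j(s)e^{i\varepsilon c_js^3-as^2}\text{ is a CF}\},\qquad g(\varepsilon)=\max_ja_j(\varepsilon),$$
with $\inf\emptyset=\infty$.

*Step 1 (continuity).* By Lemma 3(b), $a_j\ge0$. Thus $g(0)=0$, and $a_j\equiv0$ when $c_j=0$. Increasing $a$ preserves the CF property. By Lévy's continuity theorem, every finite infimum is attained and each $a_j$ is lower semicontinuous.

Admissibility lets us apply Lemma 4 to $H_j$ when $c_j>0$, and to $-H_j$ when $c_j<0$. It gives $\limsup_{\varepsilon'\downarrow\varepsilon}a_j(\varepsilon')\le a_j(\varepsilon)$. So $g$ is lower semicontinuous, and upper semicontinuous from the right.

*Step 2 ($g$ takes every value in $(0,\frac12]$).* If $g(\varepsilon)\le\frac12$, then each $\phi_j(s)e^{i\varepsilon c_js^3-s^2/2}$ is a CF with mean zero and variance two. Its real part at $s=\frac12$ is then at least $\frac34$. For an index with $c_j\ne0$, a suitable $\varepsilon>0$ rotates this value to have nonpositive real part. Hence $g(\varepsilon)>\frac12$ for some $\varepsilon$.

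For $v\in(0,\frac12]$, put $\varepsilon_v=\inf\{\varepsilon:g(\varepsilon)>v\}<\infty$. Lower semicontinuity and $g(0)=0$ give $g(\varepsilon_v)\le v$. Consequently, points where $g>v$ approach $\varepsilon_v$ from the right, and right upper semicontinuity gives $g(\varepsilon_v)\ge v$. So $g(\varepsilon_v)=v$.

*Step 3 (the equivalent SCMs).* Take any $v\in(0,\frac12]$ for which $\Sigma-2vMM^\top$ is positive definite, and write $a_j=a_j(\varepsilon_v)\in[0,v]$. Let $S_1,\dots,S_k$ be independent, with CFs $\phi_j(s)e^{i\varepsilon_vc_js^3-a_js^2}$. Each $S_j$ has mean zero and variance $1+2a_j$. By minimality of $a_j$, it has no Gaussian component. Define
$$\lambda_j=\sqrt{1+2a_j},\qquad H'_j=S_j/\lambda_j,\qquad m'_j=\lambda_jm_j,\qquad \Sigma'=\Sigma-2\sum_ja_jm_jm_j^\top. \tag{9}$$
The matrix $\Sigma'$ is positive definite and differs from $\Sigma$. Obtain $Q'$ from (3), using the prescribed causal order. The resulting SCM satisfies Assumptions 1–3, and by (2) and (4) its observed CF is
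$$\phi_X(t)\exp\Big(i\varepsilon_v\sum_jc_j(m_j^\top t)^3\Big)=\phi_X(t).$$
Finally, $\max_j\lambda_j=\sqrt{1+2v}$. No two loadings are parallel, so different values of $v$ give different matrices $M'$, even up to relabeling and signs. $\square$

**Proof of Proposition 1.** The common density $f$ is continuous and has zeros. A law with a Gaussian component has a strictly positive continuous density, so Assumption 1 holds. The common CF $\phi$ is supported in some interval $[-T,T]$.

Relabel so that $m_1=\sum_{j\ge2}\alpha_jm_j$, and put $T'=T\sum_{j\ge2}|\alpha_j|$. The product of the factors with $j\ge2$ in (2) vanishes unless $|m_1^\top t|\le T'$.

We use the classical periodization of a compactly supported CF (Feller, 1971, Chapter XV). For $a>0$, let $f_a$ be the density with CF $\phi_a(s)=\phi(s)e^{-as^2}$. It satisfies $f_a(x)=O(x^{-4})$. Choose $\delta>0$ with $2\pi/\delta>T+T'$. By Poisson summation, the measure with mass $\delta f_a(l\delta)$ at $l\delta$, $l\in\mathbb Z$, has Fourier transform $\sum_l\phi_a(s+2\pi l/\delta)$. This equals $\phi_a$ on $[-T',T']$.

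The measure is therefore the law of a variable $S$ with mean zero and variance $1+2a$. It is discrete, so it has no Gaussian component. Replace $H_1$, $m_1$ and $\Sigma$ by $S/\sqrt{1+2a}$, $\sqrt{1+2a}\,m_1$ and $\Sigma-2am_1m_1^\top$. This leaves (2) unchanged and gives a different SCM for every small $a>0$. $\square$

**Proof of Corollary 1.** If there is no cubic relation, apply Theorem 1(a). If there is one, it is admissible for Laplace confounders, and Theorem 2 applies.

The forms $(m^\top t)^3$ span the space of cubic forms. So the vectors $m$ whose cube lies in a given proper subspace form a null set. By induction, for almost every $M$, any $\min(k,N)$ of the cubes are linearly independent. More than $N$ cubes are always dependent. $\square$

**Proof of Corollary 2.** Assumption 3 holds because the left tails are light. A weakly admissible relation would have $c_j\ge0$ for all $j$. The left side of (4) would then be positive at the given $t$. So Theorem 1(a) applies. $\square$

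**Proof of Corollary 3.** Change signs so that each confounder with one heavy tail has it on the right. Confounders with no heavy tail do not enter admissible relations. As in Corollary 1, the cubes are almost surely in general position. With Theorem 2, this settles the case $k_1=0$. It also shows that an admissible relation exists almost surely when $k_1\ge1$ and $k_2\ge N$.

Now let $k_1\ge1$ and $k_2<N$. Condition on the loadings of the confounders with two heavy tails, and pass to the quotient by the span of their cubes. This quotient has dimension $d=N-k_2$. An admissible relation exists exactly when the origin lies in the convex hull of the images of the $k_1$ cubes with one heavy tail.

These images are independent, symmetric about the origin, and almost surely in general position. By Wendel (1962), the convex hull of such points misses the origin with probability $2^{1-k_1}\sum_{l=0}^{d-1}\binom{k_1-1}{l}$. This is the stated binomial probability. $\square$
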